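# Empirical Bayes Estimation in an Exponential Family with Unknown Carrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study empirical Bayes estimation of the natural parameter of the family $c(\theta)e^{\theta x}h(x)$ when both the prior and the carrier $h$ are unknown. The origin of $\theta$ is fixed by normalizing $h$, and the prior is supported in a known compact set. The distributions are assumed to satisfy known lower bounds on their tail hazard rates and on their mass on each side of a given interval. No smoothness of $h$ is assumed. If every past component is observed at least twice, then a single estimator has, for every such $h$ and every sample size $n$, a regret at most a constant times the minimax regret of a statistician who knows $h$. In particular, its regret is $O(n^{-1}(\ln n)^7(\ln\ln n)^{-6})$ over the whole class, and $O(n^{-1}(\ln n/\ln\ln n)^2)$ when $h$ is within a bounded factor of the normal carrier. With one observation per component, no estimator need be consistent. The construction is theoretical and is not claimed to be computationally efficient.

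*AMS Subject classification:* Primary 62C12; secondary 62C20, 62G05.

*Key words and phrases:* Empirical Bayes; exponential family; unknown carrier; replicates; minimax regret; adaptation.

## 1 Introduction

Let $\theta$ have an unknown prior $G$, and given $\theta$ let $X_1,X_2,\dots$ be independent with density

$$f(x|\theta)=c(\theta)e^{\theta x}h(x).\tag{1}$$

The prior belongs to the class $\mathcal G$ of all distributions on a compact set $\Omega$, with $\theta_1=\min\Omega<\theta_2=\max\Omega$. In this paper the carrier $h$ is unknown too.

Multiplying $h$ by $e^{b_0+b_1x}$ only translates $\theta$, so an origin has to be chosen. We use the unique version of $h$ with

$$\int_{-1}^0h=\int_0^1h=1,\tag{2}$$

and $\Omega$ refers to this scale. Differences between parameters do not depend on the convention.

Fix $L>1$. Let $\mathcal H$ be the class of measurable $h\ge0$ satisfying (2) such that, for every $\theta\in\Omega$, $c(\theta)>0$ and

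$$\begin{gathered}P_\theta(X>1)\ge 1/L,\qquad P_\theta(X<-1)\ge 1/L,\\ P_\theta(X>x)\le Lf(x|\theta),\qquad P_\theta(X<-x)\le Lf(-x|\theta)\quad\text{for a.e. }x>0.\end{gathered}\tag{3}$$

The support may be bounded or unbounded, and $h$ may be unbounded or nowhere continuous. An affine change of the data replaces $[-1,1]$ by any other known interval.

Write $S_r=X_1+\dots+X_r$. The marginal density of $(X_1,\dots,X_r)$ is

$$\alpha_r(x_1+\dots+x_r)\prod_{i\le r}h(x_i),\qquad \alpha_r(s)=\int c(\theta)^re^{\theta s}\,dG(\theta).\tag{4}$$

The present component supplies $m\ge1$ observations. Under squared error loss its Bayes estimator is $\phi(S_m)$, where $\phi=\alpha_m'/\alpha_m$. An empirical Bayes estimator $\phi_n$ also uses $n$ independent past components. Its regret, the excess of its risk over the Bayes risk, is

$$\operatorname{Reg}(\phi_n;h,G)=E[\phi_n-\phi(S_m)]^2.$$

Our benchmark is the minimax regret

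$$R_n(h)=\inf_{\phi_n}\sup_{G\in\mathcal G}\operatorname{Reg}(\phi_n;h,G)\tag{5}$$

when $h$ is **known** and every component has $m$ observations.

The known-carrier problem goes back to Robbins (1956). Singh (1979) and Pensky (1998) obtained polynomial rates. Gupta and Li (2001) proved a lower bound of order $1/n$ and attained $n^{-1}(\ln n)^7(\ln\ln n)^2$ with a sequence of polynomial kernels; see also Li, Gupta and Liese (2005). For the normal family and an interval $\Omega$, the exact order is $n^{-1}(\ln n/\ln\ln n)^2$, by Polyanskiy and Wu (2021) and Chen and Wu (2026).

The estimator of Gupta and Li needs no smoothness of $h$, because it divides by $h$ and smooths only the analytic factor $\alpha_1$. It does need the exact values of $h$, and a carrier with no smoothness cannot be estimated at any uniform rate. This leads us to ask whether the fast rates come from knowing the family, or only from its exponential form.

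We show that the exponential form is enough once there are duplicate measurements. If each past component has $\bar m=\max(m,2)$ observations, there is an estimator depending only on $n,m,\Omega,L$ such that

$$\sup_{G\in\mathcal G}\operatorname{Reg}(\phi_n;h,G)\le C\,R_n(h)\qquad\text{for all }h\in\mathcal H,\ n\ge1,\tag{6}$$

with $C=C(\Omega,L,m)$. The proof does not compute $R_n(h)$. It converts the data into random signed measures that can replace the sample in any known-carrier estimator.

Section 2 gives two lower bounds. Section 3 constructs the estimator and derives (6). Examples are in Section 4 and the remaining proofs are in Section 5. Section 6 compares the result with earlier work and credits the ideas used.

Throughout, $C$, $\gamma$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are positive and depend only on $\Omega,L,m$, unless stated otherwise.

## 2 Lower Bounds for Empirical Bayes Estimators

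### 2.1 The Marginal Distributions

Let $f_r$ and $F_r$ be the marginal density and distribution function of $S_r$. For a sample size $k$ and an interval $I$, define the expected tail counts

$$N_r(s)=k\min\{F_r(s),1-F_r(s)\},\qquad N_r(I)=\sup_{s\in I}N_r(s).\tag{7}$$

**Lemma 2.1.** *For $(h,G)\in\mathcal H\times\mathcal G$ and $1\le r\le\bar m$:*

*(a) $c(\theta)\asymp1$ on $\Omega$. On $[-1,1]$, $f(x|\theta)\ge L^{-2}$ and $h\gtrsim1$. Each derivative of $\ln\alpha_r$ of a fixed positive order is $O(1)$ on $\mathbb R$.*

*(b) $1-F_r\lesssim f_r$ on $(0,\infty)$ and $F_r\lesssim f_r$ on $(-\infty,0)$, so $N_r\lesssim kf_r$. Also $N_r\asymp k$ on $[-1,1]$, and $N_r(s)\lesssim e^{-\gamma|s-t|}N_r(t)$ when $t$ lies between $0$ and $s$.*

*(c) $P(N_r(S_r)\le t)\le2t/k$. For every interval, $kP(S_r\in I)\le2N_r(I)$. If $|I|\le1$, then $kP(S_r\in I)\gtrsim|I|N_r(I)$.*

We shall often use two consequences of (c):

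$$E\,N_r(S_r)^{-p}\lesssim k^{-p}\quad(0<p<1),\qquad E[N_r(S_r)^{-p};\,N_r(S_r)\ge1]\lesssim k^{-1}\quad(p>1).\tag{8}$$

Here $p$ is fixed.

### 2.2 A Lower Bound for a Known Carrier

We need the two-point bound of Gupta and Li in a form that is uniform in $h$.

**Theorem 2.1.** *$R_n(h)\ge\gamma/n$ for all $h\in\mathcal H$ and $n\ge1$.*

The proof is in Section 5.

### 2.3 Replication Cannot Be Dropped

Suppose $\{-1,0,1\}\subset\Omega$. Let $h_0=1_{[-2,2]}$ and let $G_0$ be uniform on $\{-1,1\}$. Let $h_1(x)=h_0(x)\cosh x/\sinh1$ and let $G_1$ be the point mass at $0$. Both carriers belong to $\mathcal H$ when $L$ is large.

Under either pair, a single observation has density $\cosh x/(2\sinh2)$ on $[-2,2]$. The Bayes estimators are $\tanh x$ and $0$. Hence the larger of the two regrets is at least

$$\tfrac14E\tanh^2X\ \ge\ \tfrac14\Big(1-\frac{\pi}{2\sinh 2}\Big)>\tfrac18 .$$

**Theorem 2.2.** *Let $\{-1,0,1\}\subset\Omega$ and let $L$ be sufficiently large. If every component is observed once, then every estimator not depending on $h$ has maximum regret greater than $1/8$ over $\mathcal H\times\mathcal G$, for all $n$.*

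## 3 Construction of an Empirical Bayes Estimator with the Known-Carrier Rate

### 3.1 Separating the Carrier from the Prior

By (4), the log-density of a pair is a function of $x+y$ plus an additive function of $x$ and $y$. The two parts can be separated without differentiating either. Let $\kappa(y)=(1-|y|)_+$.

**Lemma 3.1.** *Let $\varepsilon$ be locally integrable on an open interval $\mathcal I\supset[-1,1]$, and let $\delta$ be locally integrable on $\mathcal I+\mathcal I$. Put $\rho(x,y)=\delta(x+y)+\varepsilon(x)+\varepsilon(y)$. There are numbers $b_0,b_1$ such that, on $\mathcal I$,*

$$\varepsilon(x)=b_0+b_1x+\int\rho(x,y)\kappa(y)\,dy+\int_0^x\!\!\int\rho(t,y)\kappa'(y)\,dy\,dt.\tag{9}$$

**Lemma 3.2.** *Let $(h,G)\in\mathcal H\times\mathcal G$, and let $P$ be the law of $(X_1,X_2)$. There is a linear operator $T:L^2(f_1)\to L^2(P)$ of norm $O(1)$ such that*

$$E\big[Tv\cdot\{\delta(S_2)+\varepsilon(X_1)+\varepsilon(X_2)\}\big]=E[v(X_1)\varepsilon(X_1)]\tag{10}$$

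*whenever $v,\varepsilon\in L^2(f_1)$, $\delta\in L^2(f_2)$ and $\int_{-1}^0\varepsilon h=\int_0^1\varepsilon h=0$.*

### 3.2 Construction of an Estimator

The construction uses large constants $C_0,N_0,K,k_0,C_1$, chosen in this order. Steps 1–3 operate on a block of $2k\le n$ past components, where $k\ge k_0$. Step 4 combines blocks.

**Step 1: a pilot model.** Let $\mathbb P_k$ be the empirical law of the first $k$ components. Call a pair in $\mathcal H\times\mathcal G$, with its own $P$ and $N_r$, *plausible* if

$$\Big|\sqrt{k\mathbb P_k(A)}-\sqrt{kP(A)}\Big|\le C_0(1+N_r(I))^{0.01},\qquad A=\{S_r\in I,\ X_2\in I'\},\tag{11}$$

for all $r\le\bar m$ and all open intervals $I,I'$ with rational or infinite endpoints.

We choose a plausible pair whose known-carrier problem is nearly the easiest. For each integer $j$, fix a countable list of pairs with $R_n(h)\le2^j$ whose laws are dense in total variation among those of all such pairs. This is possible because $L^1$ is separable. Take the least $j$ whose list has a plausible member, and let $(h^*,G^*)$ be the first such member. The choice is measurable. If there is none, discard the block.

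Stars denote quantities belonging to the pilot. **From now on $N_r$ and $T$ also refer to the pilot.** Put $D_r=\{s:N_r(s)\ge N_0\}$.

For $0<\beta<1$, a *$\beta$-partition* of $D_r$ is formed as follows. Cut $D_r$ at $-1,0,1$. Cut the two outer parts into pieces over each of which the pilot tail probability falls by a factor between 2 and 4. Finally, split each piece of pilot probability $M/k$ into $\lceil M^{1-\beta}\rceil$ cells of equal pilot probability. By Lemma 2.1(b), every cell $B$ satisfies

$$kP^*(S_r\in B)\asymp N_r(s)^\beta,\qquad |B|\lesssim N_r(s)^{\beta-1}\qquad(s\in B).\tag{12}$$

**Step 2: signed observations.** Use a $0.6$-partition of $D_1$. Write $s=x_1+\dots+x_r$ and $\mathcal D_r=\{x\in D_1^r:s\in D_r\}$. For $x$ in a product $B=B_1\times\dots\times B_r$ of cells, define

$$\Pi_rU(x)=\frac{\int_{B\cap\mathcal D_r}U\,dP^*}{\alpha_r^*(s)\prod_{i\le r}\int_{B_i}h^*}.\tag{13}$$

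Set $\Pi_rU=0$ outside $D_1^r$.

Let $Q^*$ be the pilot law of $S_m$ conditioned on $D_m$, and write $Q^*u=\int u\,dQ^*$. For $u\in L^2(Q^*)$, put $u_0=(u-Q^*u)1_{D_m}$ and $v(x)=E^*[u_0(S_m)\mid X_1=x]$. A past component defines the functional

$$\xi(u)=Q^*u+\Pi_m[u_0(S_m)](X_1,\dots,X_m)-m\,\Pi_2[Tv](X_1,X_2).\tag{14}$$

It is linear and bounded on $L^2(Q^*)$, and $\xi(1)=1$. Thus $\xi$ is a signed measure on $D_m$ of total mass one. Its last term will cancel the first-order effect of using $h^*$ in place of $h$.

Divide the second half of the block into $\ell=\lfloor k/K\rfloor$ groups of $K$ components. Let $\hat Q_i$ be the average of $\xi$ over group $i$.

**Step 3: a known-carrier estimator.** Fix an estimator $\psi(s;t_1,\dots,t_n)$ for the known carrier $h^*$ with maximum regret at most $2R_n(h^*)$. By sufficiency and Jensen's inequality, it may be taken to depend only on the component sums and to have values in $[\theta_1,\theta_2]$.

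We have only $\ell$ signed observations for its $n$ data positions, so we dilute. Put $\lambda=\ell/(2n)$. Mark each position independently with probability $\lambda$, and condition on there being at most $\ell$ marks. Put $t_1,t_2,\dots$ in the marked positions and independent draws from $f_m^*$ in the others. Let $\bar\psi(s;t_1,\dots,t_\ell)$ be the expectation of $\psi$ over this randomization. Define

$$\chi(s;t)=\phi^*(s)+\frac{\bar\psi(s;t)-\phi^*(s)}{\lambda},\qquad \tilde\phi(s)=\int\chi(s;t)\,\hat Q_1(dt_1)\cdots\hat Q_\ell(dt_\ell).\tag{15}$$

On each cell of a $0.4$-partition of $D_m$, replace $\tilde\phi$ by its $f_m^*$-weighted average, truncated to $[\theta_1,\theta_2]$. Outside $D_m$ use $\theta_1$. Call the result $\hat\phi$.

**Step 4: combining blocks.** Set aside the sums $S_m$ of $\lfloor n/2\rfloor$ past components. Add the present sum, and arrange these test points in random order. Identify a function with its vector of values at the test points, and let $\|\cdot\|_{\rm test}$ be the root mean square norm.

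For each $1\le J\le J_0=\lfloor n/(4k_0)\rfloor$, form $J$ disjoint blocks from the remaining components, with $k=\lfloor n/(4J)\rfloor$. Each block that is not discarded gives a closed ball with center $\hat\phi$ and radius $C_1J\sqrt{R_n(h^*)}$. Let $V_J$ be the set of vectors with coordinates in $[\theta_1,\theta_2]$ that lie in more than $J/2$ of these balls.

Take the least $J$ for which $V_J\cap\dots\cap V_{J_0}$ is nonempty, and let $\hat v$ be the lexicographically first point of this compact set. If there is no such $J$, let all coordinates of $\hat v$ equal $\theta_1$. The estimator $\phi_n$ is the coordinate of $\hat v$ belonging to the present component, averaged over the random order.

### 3.3 Rate of Convergence of the Estimator

Let $(h,G)$ be the true pair and $P$ its law.

**Lemma 3.3.** *With probability at least $0.97$ the pilot exists, $R_n(h^*)\le2R_n(h)$, and*

$$\Big|\sqrt{kP(A)}-\sqrt{kP^*(A)}\Big|\lesssim(1+N_r(I))^{0.01}\tag{16}$$

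*for all $r\le\bar m$, all intervals $I,I'$, and $A=\{S_r\in I,X_2\in I'\}$.*

Through (21) we condition on such a pilot. Put $d_r=\ln(\alpha_r/\alpha_r^*)$. Define $\varepsilon=\int_Bh/\int_Bh^*-1$ on each cell $B$ of the $0.6$-partition of $D_1$, and $\varepsilon=0$ elsewhere.

**Lemma 3.4.** *For $r\le\bar m$,*

$$|d_r|+|d_r'|\lesssim N_r^{-0.44}\ \text{ on }D_r,\qquad|\varepsilon|\lesssim N_1^{-0.29}\ \text{ on }D_1.\tag{17}$$

*Moreover, $z=E^*[e^{d_m(S_m)};S_m\in D_m]$ and $Z=E^*e^{d_m(S_m)}$ satisfy $|z-1|\lesssim k^{-0.44}$ and $0\le Z-z\lesssim1/k$.*

Let $Q$ be the probability measure on $D_m$ with density $e^{d_m}f_m^*/z$. The next lemma is the main step. It says that, for squared error, each $\hat Q_i$ is essentially as good as one observation from $Q$.

**Lemma 3.5.** *If $K$ is a sufficiently large constant, then for every bounded $u$,*

$$E(\hat Q_iu)^2\le(1+1/\ell)\,Q(u^2).\tag{18}$$

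Apply (18) to one variable at a time. Since the $\hat Q_i$ are independent and have mass one,

$$E[\tilde\phi(s)-\phi(s)]^2\le3\int[\chi(s;t)-\phi(s)]^2\,Q^{\otimes\ell}(dt).\tag{19}$$

To bound the right side, let $dG^\dagger\propto(c/c^*)^m\,dG$. This prior belongs to $\mathcal G$. Under $(h^*,G^\dagger)$ the posterior of $\theta$ given $S_m$ is exactly the true posterior, and $S_m$ has density $f^\dagger=e^{d_m}f_m^*/Z$. Under $h^*$ and the prior $(1-\lambda)G^*+\lambda G^\dagger$, the density of $S_m$ and the Bayes estimator are

$$f_\lambda=(1-\lambda)f_m^*+\lambda f^\dagger,\qquad\phi_\lambda=\phi^*+\lambda(f^\dagger/f_\lambda)(\phi-\phi^*).$$

If the $t_i$ are drawn from $f^\dagger$, the marking in Step 3 without its conditioning produces an independent sample from $f_\lambda$. The conditioning event has probability at least $1/2$. Replacing $f^\dagger$ by $Q$ multiplies nonnegative expectations by at most $(Z/z)^\ell\lesssim1$. Since $f_\lambda\ge f_m^*/2$,

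$$\iint(\bar\psi-\phi_\lambda)^2f_m^*\,ds\,dQ^{\otimes\ell}\lesssim R_n(h^*).$$

Next, $\phi-\phi^*=d_m'$, so

$$\chi-\phi=(\bar\psi-\phi_\lambda)/\lambda+(f^\dagger/f_\lambda-1)\,d_m'.$$

By Lemma 3.4 the last term is $O(N_m^{-0.88})$ on $D_m$. Therefore (8) and (19) give

$$E\int_{D_m}(\tilde\phi-\phi)^2f_m^*\lesssim(n/k)^2R_n(h^*)+1/k.\tag{20}$$

We now pass from $f_m^*$ to the true density. By (12) and (16), each cell of the $0.4$-partition has $P(S_m\in B)\lesssim P^*(S_m\in B)$, and $P(S_m\notin D_m)\lesssim1/k$. The function $\phi$ is Lipschitz, so it varies by $O(N_m^{-0.6})$ on a cell. Jensen's inequality, (8) and Theorem 2.1 yield

$$E\int(\hat\phi-\phi)^2f_m\lesssim(n/k)^2R_n(h^*)+1/k\lesssim(n/k)^2R_n(h^*).\tag{21}$$

Now remove the conditioning and consider Step 4. At level $J$ we have $n/k\le8J$. Call a block *good* if $R_n(h^*)\le2R_n(h)$ and $\int(\hat\phi-\phi)^2f_m\le CJ^2R_n(h^*)$. By Lemma 3.3, (21) and Markov's inequality, each block is good with probability at least $0.9$ for a suitable $C$. By Hoeffding's inequality, more than $J/2$ blocks are good except with probability $e^{-0.32J}$.

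For i.i.d. variables $Y_i\in[0,b]$, the bound $Ee^{Y_i/b}\le e^{2EY_i/b}$ gives

$$P\Big(\frac1{n'}\sum_{i\le n'}Y_i>2EY_1+\frac{bt}{n'}\Big)\le e^{-t}.$$

Apply this to the squared errors at the test points, with $t=2J$, and recall that $R_n(h^*)\gtrsim1/n$. For large $C_1$, all good balls at level $J$ contain $\phi$ except with probability $Je^{-2J}$.

So, except with probability $2e^{-0.3J}$, we have $\phi\in V_J$, and every point of $V_J$ shares a good ball with $\phi$. If this holds at all levels from $J$ to $J_0$, then $\hat v\in V_J$. Hence

$$P\Big(\|\hat v-\phi\|_{\rm test}>2C_1J\sqrt{2R_n(h)}\Big)\lesssim e^{-0.3J}\qquad(1\le J\le J_0).$$

The loss is bounded and $e^{-0.3J_0}\lesssim1/n$, so $E\|\hat v-\phi\|_{\rm test}^2\lesssim R_n(h)$. When $J_0=0$ this follows directly from Theorem 2.1. By exchangeability, this expectation is the mean squared error at the present component, and averaging over the order cannot increase it. We have proved the following.

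**Theorem 3.1.** *Suppose the present component has $m\ge1$ observations and each past component has $\max(m,2)$. The estimator $\phi_n$ depends only on $n,m,\Omega,L$ and satisfies*

$$\sup_{G\in\mathcal G}\operatorname{Reg}(\phi_n;h,G)\le C(\Omega,L,m)\,R_n(h)$$

*for every $h\in\mathcal H$ and $n\ge1$. For $m\ge2$, it is therefore minimax up to a constant factor at every $h\in\mathcal H$ simultaneously, even among estimators that know $h$.*

Bounding $R_n(h)$ with the kernels of Gupta and Li gives an explicit rate.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1,*

$$\sup_{h\in\mathcal H}\sup_{G\in\mathcal G}\operatorname{Reg}(\phi_n;h,G)=O\Big(\frac{(\ln n)^7}{n(\ln\ln n)^6}\Big).$$

The method also applies to other targets, such as the posterior probability that $\theta>0$. For measurable $g:\Omega\to[-1,1]$, let $R_n^g(h)$ be the known-carrier minimax regret for estimating $g(\theta)$ under squared error loss.

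**Theorem 3.2.** *Under the assumptions of Theorem 3.1, there is an estimator of $g(\theta)$, not depending on $h$, whose regret for all $(h,G)\in\mathcal H\times\mathcal G$ is at most*

$$\frac{C}{n}\,\tau_n(h),\qquad \tau_n(h)=1+\max_{1\le j\le n}jR_j^g(h).$$

Thus every known-carrier rate $a_n$ for which $na_n$ is nondecreasing is retained.

## 4 Examples

Suppose $h_0$ is log-concave, $[-1,1]$ lies in the interior of its support, and $\Omega$ lies in the interior of its natural parameter space. Log-concave densities have monotone hazard rates, so (3) holds for some $L$. If $b$ is any measurable function with $|b|\le B$, then $e^bh_0$ satisfies (3) with $Le^{2B}$ in place of $L$. Imposing (2) only relabels the distributions. We go through the four examples of Gupta and Li (2001), taking $L$ large enough in each.

**Example 1** (*normal family and its rough perturbations*). Let $h_0\propto e^{-x^2/2}$ and $\Omega=[-\theta_0,\theta_0]$. Theorem 1 of Polyanskiy and Wu (2021) and Corollary 5 of Chen and Wu (2026), applied to $S_m/\sqrt m$, give

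$$R_n(h_0)\asymp n^{-1}(\ln n/\ln\ln n)^2\qquad(n\to\infty).\tag{22}$$

Let $h=e^bh_0$ satisfy (2), with $|b|\le B$, and let $\nu,\nu_0$ be the $m$-fold convolutions of $h,h_0$. A statistician who knows $h$ can retain a past sum $s$ with probability $e^{-mB}\nu_0(s)/\nu(s)\in[e^{-2mB},1]$. The retained sums have density proportional to $\nu_0\alpha_m$. This is a marginal density for $h_0$ with the same Bayes estimator, and it is comparable to $f_m$. Hence

$$R_n(h)\lesssim R_{\lceil\gamma n\rceil}(h_0)+e^{-\gamma n},$$

with constants depending also on $B$. The same holds with $h$ and $h_0$ interchanged, so $R_n(h)$ has the order (22). By Theorem 3.1, $\phi_n$ attains this rate uniformly over all such $b$. For $m\ge2$ the rate cannot be improved.

**Example 2** (*gamma family*). Translate the data so that the support is $(-2,\infty)$, and let the rate parameter range over a compact subset of $(0,\infty)$. Shapes at least one are log-concave. For smaller shapes the density is decreasing and the hazard rate is at least the rate parameter, so (3) again holds. The estimator does not use the value of the shape.

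**Example 3** (*infinitely many discontinuities*). Singh's carrier $\lceil x\rceil$ on $(0,\infty)$ is within a factor 2 of the log-concave function $1+x$. It is covered after the same translation. Neither the positions nor the sizes of the jumps need to be known.

**Example 4** (*bounded support*). Any measurable carrier on $[-2,2]$ that satisfies (2) and is bounded above and away from zero is covered. This includes the truncated exponential family.

## 5 Proofs

**Proof of Lemma 2.1.** Condition (3) gives $f(x|\theta)\ge L^{-2}$ on $[-1,1]$. Thus $L^{-2}\le c(\theta)\int_0^1e^{\theta x}h\le1$. With (2), this gives $c(\theta)\asymp1$ and $h\gtrsim1$ on $[-1,1]$. The derivatives of $\ln\alpha_r$ are cumulants of distributions on $\Omega$. This proves (a).

For (b), fix $\theta$ and use induction on $r$. For $s>0$, the density of $S_r$ is $E_\theta f(s-S_{r-1}|\theta)$. It is at least each of

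$$L^{-1}P_\theta(S_r>s,\ S_{r-1}<s)\qquad\text{and}\qquad L^{-2}P_\theta(s<S_{r-1}<s+1).$$

By the hazard bound for $S_{r-1}$, the second quantity is $\gtrsim P_\theta(S_{r-1}>s)$. Adding the two bounds proves the hazard bound for $S_r$. The left tail is similar, and both bounds survive integration over $G$. The rest of (b) follows by integrating the hazard bound and using $P(\pm S_r>1)\ge L^{-r}$.

The first two assertions of (c) hold because $F_r(S_r)$ is uniform. For the last, note that $N_r$ varies on $I$ by at most $kP(S_r\in I)$. Either this quantity is at least $N_r(I)/2$, or $N_r\ge N_r(I)/2$ on $I$ and (b) applies. ∎

**Proof of Theorem 2.1.** Consider the priors on $\{\theta_1,\theta_2\}$ that give $\theta_2$ mass $p=1/2$ and $p=1/2+1/(4\sqrt n)$. Even if the past parameters are revealed, the Kullback–Leibler divergence between the two samples is at most $1/4$. Their total variation distance is therefore less than $1/2$. The posterior odds are

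$$\frac p{1-p}\Big(\frac{c(\theta_2)}{c(\theta_1)}\Big)^me^{(\theta_2-\theta_1)s}.$$

So the two Bayes estimators differ by $\gtrsim n^{-1/2}$ at each $s\in[-1,1]$. At each such $s$, the two mean squared errors of any estimator have sum $\gtrsim1/n$. Both marginal densities are $\gtrsim1$ there, and integration over $s$ finishes the proof. ∎

**Proof of Lemma 3.1.** The function $\Delta(x)=\int\delta(x+y)\kappa(y)\,dy$ is locally absolutely continuous, with $\Delta'(x)=-\int\delta(x+y)\kappa'(y)\,dy$. Since $\int\kappa=1$ and $\int\kappa'=0$,

$$\int\rho(x,y)\kappa(y)\,dy=\Delta(x)+\varepsilon(x)+\text{const},\qquad\int\rho(t,y)\kappa'(y)\,dy=-\Delta'(t)+\text{const}.$$

Integrate the second identity from $0$ to $x$ and add the first. ∎

**Proof of Lemma 3.2.** Norms are in $L^2(P)$. Let $\rho=\delta(S_2)+\varepsilon(X_1)+\varepsilon(X_2)$. By Lemma 2.1(b), $f_1$ and $f_2$ are locally bounded below in the interiors of their supports, so Lemma 3.1 applies. The conditional density of $X_2$ given $X_1$ is at least $L^{-2}$ on $[-1,1]$. Hence $\int\rho(\cdot,y)\kappa(y)\,dy$ and $\int\rho(\cdot,y)\kappa'(y)\,dy$ have norms $\lesssim\|\rho\|$.

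For bounded, compactly supported $a\ge0$ and $A(x)=\int_0^xa$,

$$\int_0^\infty A^2f_1=2\int_0^\infty Aa\,(1-F_1)\lesssim\int_0^\infty Aa\,f_1.$$

The negative half-line is similar. Cauchy–Schwarz and monotone convergence give Hardy's inequality $\|A\|\lesssim\|a\|$ for all $a$. In particular $\|X_1\|\lesssim1$. By (9),

$$\|\varepsilon(X_1)-b_0-b_1X_1\|\lesssim\|\rho\|.$$

On $[-1,1]$ we have $h\asymp f_1$. The two constraints on $\varepsilon$ thus give $|b_0+b_1\mu_\pm|\lesssim\|\rho\|$, where $\mu_+=\int_0^1xh\gtrsim1$ and $\mu_-=\int_{-1}^0xh<0$. It follows that $|b_0|+|b_1|\lesssim\|\rho\|$, and so $\|\varepsilon\|\lesssim\|\rho\|$.

The map $\rho\mapsto\varepsilon$ is therefore well defined, linear and bounded. Extend it by continuity to the closure of its domain and by zero on the orthogonal complement. Its adjoint is $T$. ∎

**Proof of Lemma 3.3.** We first show that any pair is plausible with probability at least $0.99$ under its own law. In this argument $N_r$ belongs to that pair.

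Fix $r$ and $j\ge0$. The event $W=\{N_r(S_r)\le2^j\}$ has probability at most $2^{j+1}/k$. Divide the $S_r$-axis into at most $2^{j+1}$ intervals, each carrying at most $1/k$ of the probability of $W$. Do the same for the $X_2$-axis. Intersecting grid rectangles with $W$ gives $O(2^{4j})$ events. Every $A$ in (11) with $N_r(I)\le2^j$ lies between two of them, the smaller possibly empty, whose probabilities differ by at most $4/k$.

For a binomial variable $V$, Chernoff's bound gives $P(|\sqrt V-\sqrt{EV}|>t)\le2e^{-t^2}$. Take $t=C2^{0.01j}$ and sum over the grid events, $j$ and $r$. For large $C$ the sum is below $0.01$, which proves the claim for a suitable $C_0$.

Now choose $j$ with $R_n(h)\le2^j<2R_n(h)$. The $j$th list has a member within total variation $0.01/k$ of the truth. With probability at least $0.97$, this member and the truth are both plausible. Then the pilot exists and $R_n(h^*)\le2R_n(h)$.

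Combine (11) for the truth and the pilot. The resulting inequality extends to all intervals by approximation from inside. For a half-line $I$, the tail count of each pair on $I$ is at most $k$ times its probability of $\{S_r\in I\}$. Hence

$$1+kP(S_r\in I)\asymp1+kP^*(S_r\in I).$$

So the functions $1+N_r$ of the two pairs are comparable, and (16) follows. ∎

**Proof of Lemma 3.4.** From (16) and Lemma 2.1(c),

$$k|P(A)-P^*(A)|\lesssim(1+N_r(I))^{0.51}.\tag{23}$$

We enlarge $N_0$ finitely many times below. Two elementary facts are used, each for an interval or a square of side $w=O(1)$.

(F1) Suppose $v$ and $v'$ are $O(1)$; on a square, suppose $v,v_x,v_y,v_{xy}$ are $O(1)$. Then for a signed measure $\mu$, the integral $|\int v\,d\mu|$ is at most a constant times the supremum of $|\mu(A)|$ over subintervals or subrectangles $A$. This is integration by parts.

(F2) Suppose the derivatives of $F$ of a fixed order $p$ are $O(1)$. Divide the domain into equal parts of side $w/K_p$, with $K_p$ a large integer depending on $p$. If each part has a point where $|F|\lesssim w^p$, then the derivatives of order $0\le j\le p$ are $O(w^{p-j})$ throughout. Indeed, the Taylor polynomial $\pi$ of degree $p-1$ satisfies $\|\nabla\pi\|_\infty\le C_p\|\pi\|_\infty/w$, by equivalence of norms. Hence $\|\pi\|_\infty\le O(w^p)+2C_p\|\pi\|_\infty/K_p$, and the claim follows.

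*Step 1: the pair density.* Put

$$q(x,y)=\frac{\alpha_2(x+y)}{\alpha_1(x)\alpha_1(y)},\qquad\rho(x,y)=\ln\frac q{q^*}=d_2(x+y)-d_1(x)-d_1(y).$$

The density of $(X_1,X_2)$ is $q(x,y)f_1(x)f_1(y)$. By Lemma 2.1(a), on $\mathbb R\times[-1,1]$ we have $q^*\asymp1$, and the derivatives of $1/q^*$ are bounded.

Fix $x$ with $M=N_1(x)\ge N_0$, fix $y\in[-1,1]$, and let $w=M^{-0.01}$. Take a square of side $w$ whose first side extends from $x$ in the direction of the origin, and whose second side contains $y$ and lies in $[-1,1]$. Let $I\times I'$ be one of its parts in (F2). Then $N_1(I)\gtrsim M$. By (F1), (23) and Lemma 2.1(c),

$$k\Big|\int_{I\times I'}\frac{d(P-P^*)}{q^*}\Big|\lesssim N_1(I)^{0.51},\qquad k\int_{I\times I'}\frac{dP^*}{q^*}=k\int_If_1^*\int_{I'}f_1^*\gtrsim N_1(I)w^2.$$

Also, for some point $\zeta\in I\times I'$,

$$\int_{I\times I'}\frac{dP}{q^*}=e^{\rho(\zeta)}\int_If_1\int_{I'}f_1.$$

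By (23), the two marginal probabilities agree with their starred versions up to factors $1+O(M^{-0.49}/w)$. Thus $|\rho(\zeta)|\lesssim M^{-0.49}w^{-2}=w^{47}$. Fact (F2) with $p=47$ gives

$$|\rho(x,y)|\lesssim N_1(x)^{-0.47}\qquad(x\in D_1,\ |y|\le1).$$

*Step 2: the function $d_1$.* Apply Lemma 3.1 to $\rho$, and use the exponential decay in Lemma 2.1(b) to integrate the last bound from $0$ to $x$. After enlarging $N_0$, we obtain numbers $b_0,b_1$ with

$$|d_1(x)-b_0-b_1x|\lesssim N_1(x)^{-0.47}\qquad(x\in D_1).$$

By (F1), (23) and (2),

$$\int_0^1he^{d_1}=\int_0^1f_1/\alpha_1^*=1+O(k^{-0.49}),$$

and likewise on $[-1,0]$. So the integrals of $he^{b_0+b_1x}$ over both intervals are $1+O(k^{-0.47})$. By (2) and $h\gtrsim1$, the ratio of the larger to the smaller is at least $1+\gamma|b_1|$. Hence $|b_0|+|b_1|\lesssim k^{-0.47}$. Since $N_1(x)\lesssim ke^{-\gamma|x|}$,

$$|d_1|\lesssim N_1^{-0.47}\quad\text{on }D_1.\tag{24}$$

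*Step 3: the functions $d_r$.* Let $D$ denote the present set $D_1$; it stays fixed when $N_0$ is enlarged again. Put $\Gamma=F_1^{-1}\circ F_1^*$, which transports $f_1^*$ to $f_1$.

For $x\in D$, (23) shows that the $P$-probability between $x$ and $\Gamma(x)$ is $O(N_1(x)^{0.51}/k)$. On that interval, $k\min(F_1,1-F_1)\ge N_1(x)/2$. Lemma 2.1(b) therefore gives $|\Gamma(x)-x|\lesssim N_1(x)^{-0.49}$.

For $x\in D^r$, write $s=\sum x_i$, $\tilde s=\sum\Gamma(x_i)$ and $\eta=\sum N_1(x_i)^{-0.47}$. By change of variables and (24), for $u\ge0$,

$$\int_{\Gamma(D)^r}u(s)e^{-d_r(s)}\,dP=\int_{D^r}u(\tilde s)\frac{\alpha_r^*(\tilde s)}{\alpha_r^*(s)}\prod_i\frac{\alpha_1^*(x_i)}{\alpha_1(\Gamma(x_i))}\,dP^*=\int_{D^r}u(\tilde s)e^{O(\eta)}\,dP^*.\tag{25}$$

Fix $s_0\in D_r$. We first move to a nearby point where the tail count varies slowly. Put $w(t)=N_r(t)^{-0.01}$, and let $s_1$ minimize $w(t)+|t-s_0|/4$. Write $M=N_r(s_1)$ and $w_1=w(s_1)$. Minimality gives

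$$w_1\le w(s_0),\qquad|s_1-s_0|\le4w(s_0),\qquad w(t)\ge w_1/2\ \text{ if }|t-s_1|\le2w_1.$$

Thus $N_r\lesssim M$ within distance $2w_1$ of $s_1$. By Lemma 2.1(b), $N_r\gtrsim M$ on the interval of length $w_1$ extending from $s_1$ in the direction of the origin.

Let $I$ be a part of this interval as in (F2), and let $u$ be the tent function of height one on $I$. Lemma 2.1(b) and (23) give

$$kE^*u(S_r)\gtrsim Mw_1,\qquad k|Eu(S_r)-E^*u(S_r)|\lesssim M^{0.51}.\tag{26}$$

Let $W=\{x\in D^r:s\in I\text{ or }\tilde s\in I\}$. On $W$, either $|s-s_1|\le2w_1$, or $|\tilde s-s|>w_1$. The second case forces $\min_iN_1(x_i)\lesssim M$. So $kP^*(W)\lesssim M$. Splitting according as $N_1(X_i)>M$ or not, Lemma 2.1(c) gives $kE^*[\eta;W]\lesssim M^{0.53}$.

The difference $u(\tilde s)e^{O(\eta)}-u(s)$ is $O(\eta/w_1)$ on $W$ and vanishes on the rest of $D^r$. The complement of $D^r$ has $P^*$-probability $O(1/k)$, and the complement of $\Gamma(D)^r$ has $P$-probability $O(1/k)$. By the mean value theorem, (25) becomes

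$$e^{-d_r(\zeta)}\big\{kE^*u(S_r)+O(M^{0.51})\big\}=kE^*u(S_r)+O(M^{0.53}/w_1)$$

for some $\zeta\in I$. With (26), and $N_0$ large, this gives $|d_r(\zeta)|\lesssim M^{-0.47}w_1^{-2}=w_1^{45}$.

By (F2), $|d_r^{(j)}(s_1)|\lesssim w_1^{45-j}$ for $j\le45$. Taylor expansion from $s_1$ to $s_0$ gives $|d_r(s_0)|+|d_r'(s_0)|\lesssim w(s_0)^{44}$. This is the first bound in (17).

*Step 4: the remaining assertions.* Let $B$ be a cell of the $0.6$-partition, with $N_1\asymp M$ on $B$. By (12) and (16), every subinterval $I\subset B$ satisfies $k|\int_I(f_1-f_1^*)|\lesssim M^{0.31}$. Apply (F1) to $1/\alpha_1^*$ divided by its value at a point of $B$. This gives

$$\Big|\int_Bhe^{d_1}-\int_Bh^*\Big|=\Big|\int_B\frac{f_1-f_1^*}{\alpha_1^*}\Big|\lesssim M^{-0.29}\int_Bh^*.$$

Together with (24), this bounds $\varepsilon$.

The bound on $z$ follows from (17) and (8). Finally, let $s_+$ be the right endpoint of $D_m$. Lemma 2.1(b) for the pair $(h^*,G^\dagger)$ gives

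$$\int_{s_+}^\infty e^{d_m}f_m^*\lesssim\int_{s_+}^{s_++1}e^{d_m}f_m^*\lesssim P^*(S_m>s_+)\lesssim1/k,$$

because $d_m$ is Lipschitz and $d_m(s_+)=O(1)$. The left tail is similar. ∎

**Proof of Lemma 3.5.** Norms are in $L^2(P^*)$. Let $r\in\{2,m\}$. By (4) and (13),

$$E\,\Pi_rU=\int_{\mathcal D_r}U\omega\,dP^*,$$

where $\omega$ is constant on each box $B$, with value

$$\omega=\frac{\int_Be^{d_r(s)}\prod_i h(x_i)\,dx}{\prod_i\int_{B_i}h^*}=e^{d_r(s_B)}\prod_i(1+\varepsilon(x_i))$$

for some $s_B\in B_1+\dots+B_r$.

For $x\in B\cap\mathcal D_r$, let $M=\min\{N_r(s),N_1(x_1),\dots,N_1(x_r)\}$. By (12), $|s_B-s|\lesssim M^{-0.4}$. By (17) and $d_r''=O(1)$, we have $d_r(s_B)=d_r(s)+O(M^{-0.8})$. Expanding the product,

$$\omega=e^{d_r(s)}+\sum_i\varepsilon(x_i)+O(M^{-0.58}).$$

Put $\delta_r=e^{d_r}1_{D_r}$. The functions $\delta_r$ and $\varepsilon$ are bounded, and $P^*(\mathcal D_r^c)\lesssim1/k$. By (8) with $p=1.16$,

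$$\Big\|\omega1_{\mathcal D_r}-\delta_r(S_r)-\sum_i\varepsilon(X_i)\Big\|^2\lesssim1/k.$$

Consequently

$$E\,\Pi_rU=E^*\Big[U\Big\{\delta_r(S_r)+\sum_i\varepsilon(X_i)\Big\}\Big]+O(k^{-1/2}\|U\|).\tag{27}$$

For a box meeting $\mathcal D_r$, the denominator in (13) is $\asymp P^*(B)$, and $P(B)\asymp\omega P^*(B)\lesssim P^*(B)$. Cauchy–Schwarz on each box gives

$$E(\Pi_rU)^2\lesssim\|U\|^2.\tag{28}$$

The points $-1,0,1$ are cell endpoints and both carriers satisfy (2). Hence $\int_{-1}^0\varepsilon h^*=\int_0^1\varepsilon h^*=0$, and Lemma 3.2 applies to $\varepsilon$. From (27), symmetry and (10),

$$\begin{aligned}E\,\Pi_m[u_0(S_m)]&=E^*[(u_0\delta_m)(S_m)]+mE^*[(v\varepsilon)(X_1)]+O(k^{-1/2}\|u_0\|),\\ E\,\Pi_2[Tv]&=E^*[(v\varepsilon)(X_1)]+O(k^{-1/2}\|u_0\|).\end{aligned}$$

The terms containing $\varepsilon$ cancel in (14). Since $E^*[u_0\delta_m]=z(Qu-Q^*u)$,

$$E\xi(u)-Qu=(z-1)(Qu-Q^*u)+O(k^{-1/2}\|u_0\|).$$

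Here $|z-1|\lesssim k^{-0.44}$. Also $E^*u_0=0$, so (17) and (8) give

$$z|Qu-Q^*u|=|E^*[u_0(e^{d_m}-1)]|\lesssim k^{-0.44}\|u_0\|.$$

Let $\sigma^2$ be the variance of $u$ under $Q$. The densities of $Q$ and $Q^*$ are comparable, so $\|u_0\|\lesssim\sigma$. With (28), we conclude that

$$|E\xi(u)-Qu|\lesssim k^{-1/2}\sigma,\qquad\operatorname{Var}\xi(u)\lesssim\sigma^2.$$

For an average of $K$ independent copies,

$$E(\hat Q_iu)^2\le(1+1/\ell)(Qu)^2+C\Big(\frac{\ell+1}k+\frac1K\Big)\sigma^2.$$

The last bracket is at most $3/K$. Taking $K\ge3C$ proves (18). ∎

**Proof of Corollary 3.1.** It is enough to bound $R_n(h)$. Here $N_m$ is defined by (7) for the true pair, with $k=n$. Let $\nu$ be the $m$-fold convolution of $h$, so that $f_m=\nu\alpha_m$, and let $t_1,\dots,t_n$ be the past sums.

Gupta and Li (2001, Section 3) give polynomials $K_{0p},K_{1p}$ on $[0,1]$, extended by zero, with

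$$\int t^iK_{jp}(t)\,dt=1_{\{i=j\}}\quad(0\le i\le p),\qquad\int K_{jp}^2\lesssim p^6.$$

Take $p=\lceil\ln n/\ln\ln n\rceil$. For $s\ge0$ and $j=0,1$, estimate $\alpha_m^{(j)}(s)$ by

$$\frac{(-1)^j}n\sum_{i\le n}\frac{K_{jp}(s-t_i)}{\nu(t_i)}.$$

Use the reflected kernels for $s<0$.

Let $\theta_0=\max(|\theta_1|,|\theta_2|)$. By Taylor's theorem, the bias divided by $\alpha_m(s)$ is $O(p^3\theta_0^{p+1}/(p+1)!)=O(n^{-1/2})$. On the kernel window, $f_m\gtrsim N_m(s)/n$. So the variance divided by $\alpha_m(s)^2$ is $O(p^6/N_m(s))$.

Truncate the ratio of the two estimators to $[\theta_1,\theta_2]$. Its error is at most a constant times the sum of their errors divided by $\alpha_m(s)$; this is seen by treating separately the case where the denominator errs by more than $\alpha_m(s)/2$. By Lemma 2.1(c),

$$R_n(h)\lesssim E\min\{1,p^6/N_m(S_m)\}\lesssim p^6\,\frac{\ln n}n.\qquad∎$$

**Proof of Theorem 3.2.** In Steps 1 and 4, replace $R_n$ by $\tau_n/n$, which is at least $1/n$. Replace the range $[\theta_1,\theta_2]$ by $[-1,1]$. In Step 3 omit the dilution, and let $\chi$ be a known-$h^*$ estimator based on $\ell$ past sums with maximum regret at most $\tau_n(h^*)/\ell$.

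The target $\phi(s)=E[g(\theta)\mid S_m=s]$ is the same under $(h,G)$ and $(h^*,G^\dagger)$. Since $f^\dagger\asymp f_m^*$ on $D_m$ and $(Z/z)^\ell\lesssim1$, inequality (19) gives (20) with right side $\tau_n(h^*)/k$. Moreover $\phi'(s)=\operatorname{Cov}(g(\theta),\theta\mid S_m=s)=O(1)$. The rest of the derivation is unchanged. ∎

## 6 Summary and Discussion

Within the class (2)–(3), duplicate measurements on the past components can replace knowledge of the carrier, at the cost of a constant factor in the minimax regret. The comparison holds for each carrier and each sample size, so any later improvement of a known-carrier bound in this class carries over. For $m=1$ the benchmark is the problem of Gupta and Li (2001).

Replication has long been used to avoid specifying a likelihood; see Johns (1957), Krutchkoff (1967) and, closest to our setting, Ignatiadis, Saha, Sun and Muralidharan (2023). The last paper allows far more general likelihoods and estimates component means by regressing a held-out replicate on the others. Its general bound contains a data-splitting term and the error of a nonparametric regression. We assume the exponential form, and in return we compete with the Bayes estimator based on all present observations, at the known-likelihood minimax rate. Exponential families with an unspecified carrier have also been used in regression, where $\theta$ is determined by observed covariates (Rathouz and Gao, 2009; Luo and Tsai, 2012).

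Several ingredients have precedents.

- Identity (9) plays the role that the identity of Kotlarski (1967) plays for additive errors.
- Lemma 3.2 is related to the Poincaré-type comparison of functions of a sum with additive functions in Johnson and Barron (2004).
- The cancellation in (14) is the orthogonalization of semiparametric theory (Bickel et al., 1993). Foster and Syrgkanis (2023) use it for general excess-risk bounds.
- Step 4 combines the majority device of Nemirovsky and Yudin (1983) with the intersection of confidence sets in Devroye et al. (2016).
- The proof of Corollary 3.1 is the kernel sequence method of Gupta and Li with a fixed bandwidth.

The new steps are the stability bound of Lemma 3.4 for rough carriers, valid out to the extreme observations, and the replacement of the sample in an arbitrary minimax estimator by the signed observations of Lemma 3.5.

The result has limits. The set $\Omega$, the constant $L$ and a base interval must be supplied, and we have not tried to make $C$ small. The estimator searches over carriers and calls nearly minimax procedures, so it is not a practical algorithm. Targets whose definition involves $h$, such as $E_\theta X$, are not covered. Whether the factor $C$ can be replaced by $1+o(1)$ when $m\ge2$ and $\Omega$ is an interval remains open.
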